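\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Own Intensities in Random Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can an efficient and strategy-proof rule let an agent's preference intensities affect her own lottery? With three agents, three objects in unit supply, and expected utility preferences without ties, it cannot. No continuity or non-bossiness is assumed, so continuity can be dropped from the ordinality theorem of Heo and Manjunath (2025). With a fourth agent and a second copy of one object, it can. When there is an outside option, we determine exactly which mechanisms for a group of agents an efficient and strategy-proof rule can run, at designated reports of two additional agents per object. They include posted prices and continuous mechanisms that respond to every intensity.

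\medskip\noindent
{\it JEL} classification: C78, D61, D82.
\end{abstract}

\section{Introduction}

We study the allocation of indivisible objects by lottery, as formulated by Hylland and Zeckhauser (1979). Their pseudomarket lets each agent choose how much risk to bear, so her lottery reflects the intensity of her preferences. It is efficient but not strategy-proof. Zhou (1990) shows that, with three or more agents, no rule has both properties and also treats equals equally. Much of the literature since Bogomolnaia and Moulin (2001) considers only \emph{ordinal} rules, which ignore intensities.

Two results derive ordinality from other axioms. Ehlers et al.\ (2020) obtain it from strategy-proofness and a uniform continuity condition. Heo and Manjunath (2025), whose paper is the closest to this one, use a much weaker continuity condition and add efficiency and non-bossiness. Their theorem is for three agents and three objects. Heo, Manjunath, and Alva (2026) take ordinality as given and characterize efficient and strategy-proof rules under further conditions, again including non-bossiness.

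Ordinality combines two requirements. An agent's intensities should not affect the lotteries of others, and they should not affect her own. The first is easy to violate: a dictator's intensities can set the odds of a coin toss that orders the remaining agents. But such a rule does not use intensities to match agents with risks they want. We therefore ask about the second requirement alone, which we call \emph{own-ordinality}. Do efficiency and strategy-proofness imply it? Results that assume non-bossiness cannot say, since under that axiom own-ordinality and ordinality coincide.

There is reason to expect a negative answer. Suppose two agents rank $a$ over $b$ over $c$, with utilities $(1,s,0)$ and $(1,t,0)$, and a third ranks $a$ over $c$ over $b$. Give $b$ to the one of the first two who values it more. Give the other $a$ with probability $\max\{s,t\}$ and $c$ otherwise, and let the third agent take the rest. This is a second-price auction in which the currency is probability and the third agent balances the budget. As long as the rankings are fixed, it is efficient and strategy-proof.

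Our main result is that no scheme of this kind extends to the full domain. For three agents and three objects in unit supply, efficiency and strategy-proofness alone imply own-ordinality (Theorem \ref{main}). The continuity axiom of Heo and Manjunath is thus redundant, and non-bossiness is needed only to pass from an agent's own lottery to those of the others.

The number three matters. If supplies add up to the number of agents and there are three objects, the implication fails for every number of agents above three (Theorem \ref{four}). With an outside option it fails more broadly. Mechanisms often provide incentives by leaving resources unallocated, as in Cole, Gkatzelis, and Goel (2013). We show that any strategy-proof mechanism whose only inefficiency is such waste is part of an exactly efficient and strategy-proof rule with two more agents per object (Theorem \ref{embed}). The mechanism runs when those agents report suitable rankings, and the rule is continuous in intensities if the mechanism is. Both constructions use an object with more than one copy. We do not settle the case of four or more agents when every object is in unit supply.

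A similar divide between three and four agents is known for exchange economies (Kato and Ohseto, 2002; Momi, 2013). Our proof uses the envelope argument of Myerson (1981), which Goswami, Mitra, and Sen (2014) apply to exchange economies, and the alternating sums of Walker (1980). The use of a residual claimant is familiar from Green and Laffont (1979). The difficulty here is that the claimant has preferences of her own and may misreport them.

Section \ref{model} contains the model and the axioms. Section \ref{result} proves the three-agent theorem, and Section \ref{beyond} treats more agents.

\section{The Model}\label{model}

Let $N$ be a finite set of agents and $A$ a finite set of objects. Object $o$ has a positive integer \textbf{supply} $q_o$, with $\sum_o q_o\ge |N|$. An \textbf{allocation} $\pi$ gives each agent $i$ a lottery $\pi_i\in\Delta(A)$ such that $\sum_i\pi_{io}\le q_o$ for each $o$. When supplies sum to $|N|$, these constraints all bind. Agent $i$ \textbf{holds} $o$ if $\pi_{io}>0$. We write $[x,y]$ for the set of lotteries over the objects $x$ and $y$.

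Let $\mathcal U$ be the set of Bernoulli utilities on $A$ with no ties. Agents compare lotteries by expected utility, and $P(u_i)$ is the ranking of objects induced by $u_i$. A \textbf{rule} $\varphi$ maps each profile in $\mathcal U^N$ to an allocation.

\subsection{Axioms}

An allocation is \textbf{efficient} at $u$ if no other allocation gives every agent at least as much expected utility and some agent more. A rule is efficient if it always selects an efficient allocation. It is \textbf{strategy-proof} if $u_i(\varphi_i(u))\ge u_i(\varphi_i(u_i',u_{-i}))$ for all $u$, $i$, and $u_i'$.

A rule is \textbf{non-bossy} if $\varphi_i(u)=\varphi_i(u_i',u_{-i})$ implies $\varphi(u)=\varphi(u_i',u_{-i})$ (Satterthwaite and Sonnenschein, 1981). It is \textbf{cone continuous} if it is continuous on each set of profiles that induce the same rankings. This implies the normalized cone continuity of Heo and Manjunath (2025).

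A rule is \textbf{ordinal} if it depends on $u$ only through $(P(u_i))_{i\in N}$. It is \textbf{own-ordinal} if, for all $u$, $i$, and $u_i'$,
\[
P(u_i')=P(u_i)\quad\Longrightarrow\quad\varphi_i(u_i',u_{-i})=\varphi_i(u).
\]
A strategy-proof rule is own-ordinal exactly when the lottery from a truthful report weakly stochastically dominates the lottery from every other report. This is because weak dominance means being at least as good for every utility with the given ranking, and two lotteries that dominate each other are equal.

\section{Main Result}\label{result}

Throughout this section, $N=\{1,2,3\}$, $A=\{a,b,c\}$, and each supply is one.

\begin{thm}\label{main}
With three agents and three objects in unit supply, every efficient and strategy-proof rule is own-ordinal.
\end{thm}

Fix an efficient and strategy-proof rule $\varphi$. It may distinguish between utilities that are positive affine transformations of each other. So, for each agent, we fix one representative of each equivalence class and call it a \textbf{type}. The representatives can be chosen to include any given profile. Until the proof of the theorem, agents report only types. We use the following notation.
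\begin{enumerate}
\item For $s\in(0,1)$, \textbf{type $s$} is equivalent to $(1,s,0)$ and \textbf{type $[s]$} to $(s,1,0)$, with coordinates in the order $a,b,c$. We refer to types by their rankings, so the types $s$ are the $abc$ types. A \textbf{$b$-first} type is a $bac$ or $bca$ type.
\item $h_i(u_{-i})=\sup_{u_i}\varphi_{ia}(u_i,u_{-i})$ and $\ell_i(u_{-i})=\inf_{u_i}\varphi_{ic}(u_i,u_{-i})$.
\item $L=[a,b]\cup[b,c]$ is the set of lotteries that do not involve both $a$ and $c$. All $abc$ types order $L$ strictly and in the same way.
\end{enumerate}

The first two lemmata collect the basic consequences of the two axioms. Each also holds with $a$ and $b$ exchanged.

\begin{lem}\label{ic}
Fix $i$ and $u_{-i}$. Let $\pi^s$ be $i$'s lottery at type $s$, and let $V(s)=\pi^s_a+s\pi^s_b$.
\begin{enumerate}
\item[(i)] If $s<t$, then either $\pi^s=\pi^t$, or $\pi^t_a<\pi^s_a$, $\pi^t_b>\pi^s_b$, and $\pi^t_c<\pi^s_c$.
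\item[(ii)] $V(t)-V(s)=\int_s^t\pi^z_b\,dz$.
\item[(iii)] $0\le h_i-\pi^s_a\le s\pi^s_b$ and $0\le\pi^s_c-\ell_i\le 1-s$.
\end{enumerate}
In particular, if one coordinate of $\pi^s$ is constant in $s$, then so is $\pi^s$, and $\pi^s_a=h_i$ and $\pi^s_c=\ell_i$.
\end{lem}
\begin{proof}
Let $s<t$ and $d=\pi^t_b-\pi^s_b$. Strategy-proofness gives $sd\le\pi^s_a-\pi^t_a\le td$. Hence $d\ge0$ and $(1-t)d\le\pi^s_c-\pi^t_c\le(1-s)d$, which proves (i). The same inequalities say $(t-s)\pi^s_b\le V(t)-V(s)\le(t-s)\pi^t_b$, which proves (ii). If $i$ can obtain the lottery $\rho$ by some report, then $V(s)\ge\rho_a$ and
\[
\pi^s_c\le1-V(s)\le\rho_c+(1-s)\rho_b.
\]
This proves (iii). For the last claim, use (i) and let $s\to0$ and $s\to1$ in (iii).
\end{proof}

\begin{lem}\label{eff}
Let $\pi$ be efficient.
\begin{enumerate}
\item[(i)] If $k$ prefers $y$ to $x$ and both other agents prefer $x$ to $y$, then $k$ does not hold $x$.
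\item[(ii)] If $i$ and $j$ have types $s<t$ and $i$ holds $b$, then $\pi_j\in L$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) If $k$ holds $x$, then someone else holds $y$, and both gain from a small swap.

(ii) Otherwise, $i$ can give $j$ a small amount $\varepsilon$ of $b$ in return for $\varepsilon s$ of $a$ and $\varepsilon(1-s)$ of $c$. This leaves $i$ indifferent and benefits $j$.
\end{proof}

The quantities $h_k$ and $\ell_k$ tie together profiles with different rankings. The next lemma shows that they describe the lottery of an agent who disagrees with both of the others.

\begin{lem}\label{lone}
Fix the types of the agents other than $k$.
\begin{enumerate}
\item[(i)] If both prefer $b$ to $c$, every $acb$ type of $k$ receives $(h_k,0,1-h_k)$.
\item[(ii)] If both are $abc$, every $b$-first type of $k$ receives $(0,1-\ell_k,\ell_k)$.
\item[(iii)] If both are $b$-first, every $abc$ type of $k$ receives $(1-\ell_k,0,\ell_k)$.
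\end{enumerate}
\end{lem}
\begin{proof}
In each case, Lemma \ref{eff}(i) confines $k$'s lottery to two objects that all of the types in question rank in the same way. By strategy-proofness, these types receive the same lottery. In (i), the type $(1,-\eta,0)$ obtains utility at least $\rho_a-\eta$ from any attainable $\rho$. Letting $\eta\to0$ shows that the probability of $a$ is $h_k$. In (ii) and (iii), apply Lemma \ref{ic}(iii) to the types $[s]$ and $s$, respectively, and let $s\to1$.
\end{proof}

We now describe all of the auction-like schemes of the kind in the introduction. Fix an arbitrary $acb$ type for each agent. Let $\{i,j,k\}=N$, let $k$ report her fixed $acb$ type, and let $i$ and $j$ have types $s<t$. Then $k$ does not hold $b$. So either $j$ receives $b$ for sure or Lemma \ref{eff}(ii) applies, and in both cases $j$'s lottery is in $L$. By strategy-proofness, it is the same for all $t>s$. Denote the probabilities that it gives to $a$ and $b$ by $\alpha_{ji}(s)$ and $\beta_{ji}(s)$. Since the lottery is in $L$,
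\begin{equation}\label{edge}
\alpha_{ji}(s)\in\{0,\,1-\beta_{ji}(s)\}.
\end{equation}
Define
\[
F_{ji}(s)=\alpha_{ji}(s)+s\beta_{ji}(s)-\int_0^s\beta_{ji},\qquad
\omega_k=\beta_{ij}+\beta_{ji}-1,\qquad
\Omega_k(s)=\int_0^s\omega_k.
\]

\begin{lem}\label{formula}
Each $\beta_{ji}$ is non-increasing, and each $\omega_k$ is non-increasing and non-negative. If $i$ and $j$ have types $s_i\ne s_j$, then
\begin{equation}\label{h}
h_k(s_i,s_j)=1-F_{ji}(s_i)-F_{ij}(s_j)-\Omega_k(\max\{s_i,s_j\}).
\end{equation}
\end{lem}
\begin{proof}
Give $k$ her fixed $acb$ type and $j$ the type $t$. At type $s$, agent $i$ receives $b$ with probability $1-\beta_{ji}(s)$ if $s<t$, and $\beta_{ij}(t)$ if $s>t$. By Lemma \ref{ic}(i), $\beta_{ji}$ is non-increasing and $1-\beta_{ji}(s)\le\beta_{ij}(t)$ for $s<t$. So $\omega_k(t)\ge0$ wherever $\beta_{ji}$ is continuous. Such points are dense and $\omega_k$ is non-increasing, so $\omega_k\ge0$ everywhere.

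Let $V$ be $i$'s utility, as in Lemma \ref{ic}. It is continuous, and $i$'s lottery is constant above $t$, so $V(t)=\alpha_{ij}(t)+t\beta_{ij}(t)$. For $s<t$, Lemma \ref{lone}(i) and feasibility give
\[
V(s)=1-h_k(s,t)-\alpha_{ji}(s)+s\bigl(1-\beta_{ji}(s)\bigr).
\]
Substituting both expressions into $V(t)-V(s)=\int_s^t(1-\beta_{ji})$ yields
\[
h_k(s,t)=1-F_{ji}(s)-F_{ij}(t)-\int_0^t(\beta_{ji}+\beta_{ij}-1).
\]
The case $s>t$ is symmetric.
\end{proof}

The auction in the introduction has $\omega_k=1$. The next lemma is the central step. It compares the three possible choices of the residual claimant $k$ at profiles where everyone is $abc$.

\begin{lem}\label{zero}
Each $\omega_k$ is identically zero. Moreover, $h_1+h_2+h_3=1$ at every profile of three distinct $abc$ types.
\end{lem}
\begin{proof}
Consider distinct types $s_1,s_2,s_3$ with median $m$, and let $\pi$ be the allocation. Set
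\[
e=\sum_ih_i-1=\sum_i(h_i-\pi_{ia}).
\]
By Lemma \ref{ic}(iii), $h_i-\pi_{ia}\le m\pi_{ib}$ for the two lower types. At every type above $m$, the remaining agent either receives $b$ for sure or is subject to Lemma \ref{eff}(ii). Her lottery is thus in $L$, and so it is the same at all such types. Letting her type decrease to $m$ gives the same bound for her. Therefore
\begin{equation}\label{bound}
0\le e\le m.
\end{equation}

Let $G_i=F_{ji}+F_{ki}$. If $s_i$ is the highest type, then by \eqref{h},
\[
e=2-(G_i+\Omega_j+\Omega_k)(s_i)-G_j(s_j)-G_k(s_k)-\Omega_i(m).
\]
Compare two values of $s_i$ at the same small $s_j$ and $s_k$. By \eqref{bound}, the two values of $G_i+\Omega_j+\Omega_k$ differ by at most $\max\{s_j,s_k\}$, which is arbitrarily small. So this function is a constant $\kappa_i$.

Each $\beta$ is bounded and monotone, so it has a limit at $0$, and $s\beta(s)-\int_0^s\beta=o(s)$ as $s\to0$. Hence
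\begin{equation}\label{small}
\Omega_j(s)+\Omega_k(s)=\kappa_i-\alpha_{ji}(s)-\alpha_{ki}(s)+o(s).
\end{equation}
Choose a sequence $z_n\downarrow0$ along which $\alpha_{ji}$ always takes the same one of the two alternatives in \eqref{edge}, and likewise $\alpha_{ki}$. Since the $\beta$'s are non-increasing, $\alpha_{ji}(z_n)+\alpha_{ki}(z_n)$ is non-increasing in $n$. By \eqref{small} it converges to $\kappa_i$, so it is never below $\kappa_i$. Then \eqref{small} gives $\Omega_j(z_n)+\Omega_k(z_n)\le o(z_n)$. Dividing by $z_n$, we obtain $\omega_j(0+)+\omega_k(0+)\le0$. Both functions are non-negative and non-increasing, so both vanish.

It follows that $e=2-\kappa_1-\kappa_2-\kappa_3$ is constant. By \eqref{bound}, it is zero.
\end{proof}

\begin{lem}\label{topa}
If one of the other agents is $abc$ and the second is $abc$ or $acb$, then agent $i$ receives the same lottery at all $abc$ types.
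\end{lem}
\begin{proof}
First let $j$ have type $t$ and $k$ an $acb$ type, which we may take to be her fixed one. The non-increasing functions $\beta_{ij}$ and $\beta_{ji}$ sum to one, so both are constant. Thus $i$'s probability of $b$ is the same at all $s\ne t$, and by monotonicity also at $s=t$. By Lemma \ref{ic}, her lottery is constant.

The same holds for $j$. So $h_k(s_i,s_j)$, which is one minus their two probabilities of $a$, is a function of $s_i$ plus a function of $s_j$. This now includes the case $s_i=s_j$. Consequently, $h_1+h_2+h_3-1$ has the form $f_1(s_1)+f_2(s_2)+f_3(s_3)$ on all of $(0,1)^3$. It vanishes at distinct types, so each $f_i$ is constant and it vanishes everywhere. At every $abc$ profile, therefore, $\varphi_{ia}=h_i$ for each $i$, and $h_i$ does not depend on $s_i$. Lemma \ref{ic} completes the proof.
\end{proof}

It remains to consider profiles at which the agents disagree about the best object. Here we follow the probability of $c$. Call $\varphi_{ic}(u)-\ell_i(u_{-i})\ge0$ the \textbf{slack} of agent $i$, and denote total slack by
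\[
D(u)=1-\ell_1(u_2,u_3)-\ell_2(u_1,u_3)-\ell_3(u_1,u_2).
\]
We know three things about it.
\begin{enumerate}
\item[(S1)] $D=0$ when all agents are $abc$ (Lemmata \ref{topa} and \ref{ic}).
\item[(S2)] A $b$-first agent facing two $abc$ agents has no slack. Neither does an $abc$ agent facing two $b$-first agents (Lemma \ref{lone}).
\item[(S3)] An agent of type $s$ or $[s]$ has slack at most $1-s$ (Lemma \ref{ic}).
\end{enumerate}

\begin{lem}\label{mixed}
If one of the other agents is $abc$ and the second is $b$-first, then agent $i$ receives the same lottery at all $abc$ types.
\end{lem}
\begin{proof}
Let agents $1$ and $2$ have types $s$ and $t$, and let agent $3$ have the $b$-first type $w$. By Lemma \ref{ic}, it suffices to show that $D(s,t,w)=0$. Fix $\varepsilon\in(0,\frac12)$, and set $x=1-2\varepsilon$ and $y=1-\varepsilon$.

\medskip\noindent\emph{Step 1: $D(s,t,[x])\le8\varepsilon$ for all $s$ and $t$.}
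Consider the eight profiles in $\{s,[y]\}\times\{t,[y]\}\times\{x,[x]\}$. Each term of $D$ omits one agent. So the sum of $D$ over the four profiles with an odd number of $b$-first types equals its sum over the other four. The first sum has non-negative terms and includes $D(s,t,[x])$. By (S1)--(S3), the second is
\[
D(s,t,x)+D(s,[y],[x])+D([y],t,[x])+D([y],[y],x)\le0+3\varepsilon+3\varepsilon+2\varepsilon.
\]

\noindent\emph{Step 2.}
Let $\delta=\ell_2(x,w)-\ell_2(s,w)-\ell_2(x,[x])+\ell_2(s,[x])$. For every type $v$ of agent $2$,
\begin{equation}\label{delta}
D(s,v,w)-D(x,v,w)-D(s,v,[x])+D(x,v,[x])=\delta.
\end{equation}
We claim that $\delta\le6\varepsilon$. Suppose not. For $v\in\{y,[y]\}$, (S2) and (S3) give $D(x,v,[x])\le3\varepsilon$, so \eqref{delta} gives $D(s,v,w)>3\varepsilon$.

Take $v=y$. Agent $1$ has slack above $2\varepsilon$ at $(s,y,w)$ and at most $2\varepsilon$ at $(x,y,w)$. She thus receives less $c$ at the latter profile, and by Lemma \ref{ic}(i) she holds $b$ there. By Lemma \ref{eff}(ii), agent $2$'s lottery is then in $L$. Agent $3$ does not hold $a$ and agent $1$ does not have all of it, so agent $2$ holds $a$. Hence she does not hold $c$, and $\ell_2(x,w)=0$.

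Take $v=[y]$. Agent $3$ has slack above $2\varepsilon$ at $(s,[y],w)$ and at most $2\varepsilon$ at $(s,[y],[x])$. She thus receives less $c$ at the latter profile. If her lottery there were in $[b,c]$, type $w$ would gain by reporting $[x]$. So she holds $a$. By Lemma \ref{eff}(ii) with $a$ and $b$ exchanged, agent $2$ does not hold both $b$ and $c$. Agent $1$ does not hold $b$ and agent $3$ does not have all of it, so agent $2$ holds $b$. Hence $\ell_2(s,[x])=0$.

The two positive terms in $\delta$ vanish, so $\delta\le0$. This contradiction proves the claim.

\medskip\noindent\emph{Step 3.}
By \eqref{delta} with $v=t$ and the first two steps, $D(s,t,w)\le D(x,t,w)+14\varepsilon$. Exchanging the roles of agents $1$ and $2$ gives $D(x,t,w)\le D(x,x,w)+14\varepsilon$. Finally, $D(x,x,w)\le4\varepsilon$ by (S2) and (S3). So $D(s,t,w)\le32\varepsilon$, and $\varepsilon$ is arbitrary.
\end{proof}

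\begin{proof}[Proof of Theorem \ref{main}]
Fix a profile and an agent $i$. Label the objects so that she is $abc$, and choose the representatives to include the profile. We first show that her lottery is the same at all types $s$. By Lemma \ref{ic}, one constant coordinate suffices.

If another agent ranks $c$ first, then $i$ never holds $c$, since they would gain from a swap. If both others are $acb$, then $i$ never holds $c$, by Lemma \ref{eff}(i). If both are $b$-first, Lemma \ref{lone}(iii) applies. In the remaining cases with another $abc$ agent, Lemma \ref{topa} or Lemma \ref{mixed} applies.

The only case left is that $j$ is $acb$ and $k$ has a $b$-first type $w$. Then $k$ does not hold $a$, so by Lemma \ref{lone}(i), $i$ receives $a$ with probability $1-h_j(s,w)$. Now give $j$ any $abc$ type instead. Again $k$ does not hold $a$. By Lemma \ref{mixed} applied to $j$, and Lemma \ref{ic}, $j$ receives $a$ with probability $h_j(s,w)$. So $i$ still receives it with probability $1-h_j(s,w)$. By Lemma \ref{mixed} applied to $i$, this does not depend on $s$.

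Let $\pi^*$ be the common lottery. Let $u_i$ be any utility equivalent to $(1,s,0)$, and let $\rho$ be the lottery it yields. By strategy-proofness, the affine function $t\mapsto(\rho_a-\pi^*_a)+t(\rho_b-\pi^*_b)$ is non-positive on $(0,1)$ and non-negative at $s$. It is therefore identically zero, and $\rho=\pi^*$.
\end{proof}

\begin{cor}\label{cor}
With three agents and three objects in unit supply, let $\varphi$ be efficient and strategy-proof.
\begin{enumerate}
\item[(i)] If $\varphi$ is non-bossy, then it is ordinal.
\item[(ii)] Whenever all agents have the same ranking, one of them receives the best object for sure or the worst object for sure.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), change the agents' utilities one at a time. For (ii), let the ranking be $abc$. Any agent can raise her type above the other two without changing her lottery, so every lottery is in $L$. Two of the three are then in $[a,b]$, or two are in $[b,c]$. The third agent receives $c$ or $a$ for sure.
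\end{proof}

Part (i) is Theorem 1 of Heo and Manjunath (2025) without continuity. Part (ii) strengthens the three-agent case of Zhou's (1990) theorem. Non-bossiness cannot be dropped from (i). For example, let agent $1$ take her best object, and let agent $2$ pick before agent $3$ with a probability that varies with agent $1$'s intensities.

\section{Beyond Three Agents}\label{beyond}

We now construct efficient and strategy-proof rules that are not own-ordinal. Agents \textbf{pick serially} if, in some order, each receives for sure her best object among those that remain. The following lemma verifies efficiency in most of the cases that arise.

\begin{lem}\label{serial}
Suppose some agents pick serially. The allocation is efficient if the other agents receive an efficient allocation of the remaining supply. In particular, it is efficient if only two objects $x$ and $y$ remain, all of $x$ is allocated, and each of the other agents who holds $x$ prefers it to $y$.
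\end{lem}
\begin{proof}
A Pareto improvement must give the first picker the same object, hence the second, and so on. In the two-object case, no holder of $x$ can lose any of it, so nobody's lottery can change.
\end{proof}

\subsection{A fourth agent}

\begin{thm}\label{four}
Suppose supplies sum to $|N|$, there are at least three objects, and some object has supply at least two. Then some efficient and strategy-proof rule is not own-ordinal.
\end{thm}

With three objects and supplies that sum to $|N|$, efficiency and strategy-proofness therefore imply own-ordinality if and only if $|N|=3$.

\begin{proof}
First let $N=\{1,2,3,4\}$, with one unit of $a$, one of $b$, and two of $c$. Write $\overline{xy}$ for the equal-chance lottery over $x$ and $y$. Call agent $1$ \emph{bold} if she strictly prefers $\overline{ac}$ to $b$, and \emph{cautious} otherwise.

If agent $1$'s best object is not $a$, or agent $4$ prefers $c$ to $b$, the agents pick serially in the order $1,2,3,4$. Otherwise their lotteries, listed in that order, are as follows.
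\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
\hline
Agent 3 & Agent 2 & 1 is cautious & 1 is bold\\
\hline
best is $b$ & best is $a$ & $(b,a,c,c)$ & $(\overline{ac},\overline{ac},b,c)$\\
best is $b$ & best is $b$ & $(a,b,c,c)$ & $(a,\overline{bc},c,\overline{bc})$\\
ranking is $abc$ & best is $a$ & $(a,c,c,b)$ & $(a,c,b,c)$\\
\multicolumn{2}{l}{all other cases} & $(a,c,c,b)$ & $(a,c,c,b)$\\
\hline
\end{tabular}
\end{center}
An $abc$ agent $1$ can be bold or cautious, so the first row violates own-ordinality.

Each entry is efficient by Lemma \ref{serial}. Outside the first row, agent $1$ picks first, and each holder of $b$ prefers it to $c$. In the first row, if agent $1$ is cautious, agent $2$ picks first and agent $1$ prefers $b$ to $c$. If she is bold, agent $3$ picks first and both holders of $a$ prefer it to $c$.

We check incentives one agent at a time. Agent $1$ receives her best object unless agent $4$ prefers $b$ to $c$ and agents $2$ and $3$ are as in the first row. In that case her possible lotteries are $b$, $c$, and $\overline{ac}$, and truth-telling yields a best one.

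Agents $2$ and $3$ cannot affect whether the table applies, and they cannot gain under serial picking. So suppose that it applies. If agent $3$'s best object is not $b$, agent $2$ receives $c$ whatever she reports. If it is $b$, agent $2$ receives her best object when agent $1$ is cautious, and an equal-chance lottery over her best object and $c$ when agent $1$ is bold. Either way she cannot gain. Agent $3$ receives $c$ whatever she reports, unless agent $1$ is bold and agent $2$'s best object is $a$. In that case she receives whichever of $b$ and $c$ she prefers.

Agent $4$ can affect whether the table applies only if agent $1$'s best object is $a$. Her lottery is then in $[b,c]$ and depends on her report only through her comparison of $b$ and $c$. If she reports that she prefers $c$, she receives it, unless agents $2$ and $3$ both prefer $c$ to $b$. In that event she receives $b$ from either report. So reporting a preference for $b$ never lowers its probability, and she cannot gain.

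In the general case, choose distinct $a,b,c$ with $q_c\ge2$. Let all but four agents pick serially. If exactly one $a$, one $b$, and two $c$'s remain, as happens at some profiles, apply the rule above to the last four agents. Otherwise let them pick serially too. This rule is strategy-proof and is not own-ordinal. It is efficient by Lemma \ref{serial}.
\end{proof}

\subsection{An outside option}

The rule above is discontinuous and uses one bit of cardinal information. Neither feature is essential when there are more agents. Let $A=O\cup\{c\}$, where each \textbf{prize} $o\in O$ has unit supply and the \textbf{outside option} $c$ has supply at least $|N|$. The agents consist of a non-empty group $Q$ and, for each prize, a \textbf{keeper} and a \textbf{substitute}. The keeper of $o$ is \textbf{single-minded} if $o$ is the only prize that she prefers to $c$. The substitute for $o$ is \textbf{willing} if she prefers $o$ to $c$.

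A \textbf{mechanism} $g$ is a rule for the group $Q$ alone. It may leave prizes partly unallocated. It is \textbf{efficient up to waste} if, at each profile, there is no way to change the lotteries of $Q$ that
\begin{enumerate}
\item uses no more of any prize and makes no member worse off, and
\item makes some member better off or uses less of some prize.
\end{enumerate}

\begin{thm}\label{embed}
In this setting, the following are equivalent for a mechanism $g$.
\begin{enumerate}
\item[(i)] $g$ is strategy-proof and efficient up to waste.
\item[(ii)] There is an efficient and strategy-proof rule $\varphi$ that gives $Q$ the lotteries $g(u_Q)$ whenever every keeper is single-minded and every substitute is willing.
\end{enumerate}
If $g$ satisfies (i) and is cone continuous, then $\varphi$ can be chosen to be cone continuous.
\end{thm}

The proof uses the top trading cycles rule $\tau$ of Abdulkadiro\u{g}lu and S\"onmez (1999), with each keeper as the existing tenant of her prize and any fixed priority order.\footnote{To represent the outside option in their model, add a vacant house for each agent. She ranks it where she ranks $c$, and all other agents rank it below all prizes and their own vacant houses.} This rule is deterministic, ordinal, and strategy-proof. Each agent receives her best remaining object when she leaves the algorithm, so the outcome is one of serial picking and is efficient. Each agent does at least as well as $c$, and each keeper does at least as well as her prize. In particular, a single-minded keeper receives her prize. If all keepers but one are single-minded, that one receives the better of her prize and $c$.

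\begin{proof}
Assume (ii), and fix single-minded keepers and willing substitutes. Then $g$ inherits strategy-proofness. A change as in the definition of efficiency up to waste that benefits a member of $Q$ is a Pareto improvement on $\varphi$. If the change saves some of prize $o$, then $Q$ held $o$, so its keeper did not have all of it. Giving her some of the savings is again a Pareto improvement. This proves (i).

Assume (i). Let $x_o=1-\sum_{i\in Q}g_{io}(u_Q)$ be the amount of $o$ that $g$ wastes. Call a profile \emph{special} if every substitute is willing, every keeper prefers her prize to $c$, and at most one keeper is not single-minded. At profiles that are not special, let $\varphi=\tau$. At special profiles there are two cases.
\begin{enumerate}
\item[I.] All keepers are single-minded. Then $Q$ receives $g(u_Q)$, the keeper of each $o$ receives $x_oo+(1-x_o)c$, and the substitutes receive $c$.
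\item[II.] The keeper of $o$ is not single-minded. She receives $x_oo+(1-x_o)c$, and the substitute for $o$ receives $(1-x_o)o+x_oc$. The other keepers receive their prizes, and everyone else receives $c$.
\end{enumerate}
Which case applies depends only on the rankings of the keepers and substitutes. So $\varphi$ is cone continuous if $g$ is.

\medskip\noindent\emph{Strategy-proofness.}
A member of $Q$ cannot affect which case applies. She faces $g$, the constant $c$, or $\tau$.

A substitute faces $\tau$ unless the others' reports are those of a special profile. If they are, an unwilling report leads to $\tau$. Under $\tau$ each keeper then receives her prize, so the substitute receives $c$. All willing reports give her one and the same lottery over her prize and $c$. So she cannot gain.

The keeper of $o$ faces $\tau$ if some substitute is unwilling, so suppose that all are willing. If the other keepers are all single-minded, she receives $x_oo+(1-x_o)c$ when she ranks $o$ above $c$, and $c$ otherwise. She cannot affect $x_o$, so she cannot gain. If another keeper is not single-minded, the profile is special only when she is single-minded herself. She then receives $o$, just as under $\tau$. So her lottery agrees with $\tau$ at all of her reports.

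\medskip\noindent\emph{Efficiency.}
The rule $\tau$ is efficient, and Lemma \ref{serial} covers Case II. In Case I, consider an allocation that makes nobody worse off. The keeper of $o$ is single-minded, so she must receive at least $x_o$ of $o$. Thus $Q$ uses no more of any prize than under $g$. By efficiency up to waste, no member of $Q$ is better off, and $Q$ uses exactly $1-x_o$ of each $o$. The keepers and substitutes then have their original lotteries, so nobody is better off.
\end{proof}

We give two mechanisms that satisfy (i). For a member $i$ of $Q$, let $v_{io}=\max\{u_i(o)-u_i(c),0\}$.

The first is a market with posted prices $p_o>0$ and equal budgets of $\min_op_o/|Q|$. Each member spends her budget on a prize that maximizes $v_{io}/p_o$, and buys nothing if $v_i=0$. This is feasible and strategy-proof. Any lottery that a member finds at least as good as her purchase costs at least as much, and any better one costs more. Adding up costs shows that the mechanism is efficient up to waste.

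For the second, let $Q=\{i\}$. Give her each prize $o$ with probability
\[
\frac{v_{io}}{|O|\,\lVert v_i\rVert_2},
\]
and give her $c$ for sure if $v_i=0$. This is her best lottery among those whose vector of prize probabilities has length at most $1/|O|$, so the mechanism is strategy-proof. It is cone continuous. It is efficient up to waste because she holds only prizes that she prefers to $c$. When she ranks $c$ last, her lottery determines her entire preference over lotteries.

With two prizes, Theorem \ref{embed} thus yields a rule for five agents and three objects that is efficient, strategy-proof, and cone continuous. On an open set of profiles, every change in one agent's intensities changes her own lottery.

\end{document}
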